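# Consistent Bayesian Community Detection up to the Resolution Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian stochastic block model (SBM) estimates the community count and the memberships jointly. Existing consistency statements with an unknown count allow at most order $\sqrt n$ communities among $n$ nodes. This paper determines how far consistency extends when the true connectivity matrix is diagonally dominant. Suppose there are $k_0$ communities, each of size at least $m$, and the edge probabilities have scale $\rho$. Under both the diagonally dominant prior of Jiang and Tokdar and the conjugate prior of Nowicki and Snijders, the posterior concentrates on the true count and partition once $m\rho\gtrsim\max(1,k_0/m)\log n$. For communities of equal size this condition is also necessary, up to a constant. In dense networks the two priors therefore resolve order $n^{2/3}/(\log n)^{1/3}$ communities, and no more. A least favourable prior is shown to remove this limit and to reach the information-theoretic order $n/\log n$.

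## 1. Introduction

Community detection asks how many groups a network has and which nodes belong to each. In the SBM, sharp thresholds for exact recovery are known for a fixed number of communities [1]. Maximum likelihood recovers order $n/\log n$ equal communities when their number is known and there are only two edge probabilities [3]. A fixed community count can be estimated by penalized likelihood without an upper bound on it [2]. Bayesian SBMs address both questions through one posterior distribution [5, 8, 10].

The theory for this posterior covers fewer communities. Exact recovery with a known count is proved in [15, 17], and [5] treats an unknown count of at most three. The count in [16] may be as large as $n^\alpha$ with $\alpha<1/2$, but the two edge probabilities are known and the communities have nearly equal sizes. The concentration result in [11] bounds the count by a constant.

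The closest work is that of Jiang and Tokdar [7], who introduced a prior on diagonally dominant connectivity matrices. Their main theorem asserts consistency for the count and the memberships when $k_0\lesssim\sqrt n$ and the prior on the count is truncated at that order. Its sparse version requires $\rho^2\gtrsim\log(k_0)/n$. They conjecture that the conjugate prior is consistent too.

We prove consistency for both priors, with no truncation, for an arbitrary diagonally dominant truth (Theorem 3.2). Community sizes need a lower bound, which cannot be avoided, but no upper bound. When the sizes are comparable, the condition reads
$$\rho\gtrsim \max\{k_0/n,\ k_0^3/n^2\}\log n .$$
It allows $n^{2/3}/(\log n)^{1/3}$ communities in dense networks, and logarithmic degrees when $k_0$ is fixed. Theorem 4.1 shows that its order cannot be improved for these priors. Theorem 5.2 gives a prior for which the term $k_0^3/n^2$ disappears.

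It is known that flat priors have a resolution limit. Peixoto derived one from description lengths and proposed nested priors as a remedy [12, 13]. Papamichalis and Ruane [11] derive one for the conjugate marginal likelihood. Their scale $\sqrt{n/\log n}$ is what the balance $m^2\rho\asymp k_0\log n$ gives when $m\rho\asymp1$. Theorem 4.1 rests on the same idea of comparing two partitions. Our main contribution is the other direction: below the limit, the true partition outweighs all other partitions combined.

Beyond $\sqrt n$ communities there are more parameters than nodes. The usual lower bound on the marginal likelihood in the method of Schwartz [14] then loses far more than one misplaced node costs. We instead compare the network with the subnetwork of nodes that a candidate parameter fits well, so that most of this loss cancels. On that subnetwork the candidate can only split true communities, and splits are controlled by anti-concentration of the prior.

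## 2. The Diagonally Dominant Model and Its Priors

We observe a symmetric binary $n\times n$ matrix $A$ with zero diagonal. Given labels $Z(i)\in[K]$ and a symmetric matrix $P\in[0,1]^{K\times K}$, the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\theta_{ij}=P_{Z(i)Z(j)}$. Set $\theta_{ii}=0$. We identify $Z$ with the partition it induces and call its nonempty parts *clusters*. The number of neighbours of $i$ in $S$ is $e(i,S)$, and $e(S,T)=\sum_{i\in S}e(i,T)$.

### 2.1. The conjugate and the diagonally dominant prior

Let $K$ be Poisson(1) conditioned to be positive. Given $K$, draw Dirichlet$(1,\dots,1)$ weights and then independent labels from these weights. Independently of the labels, draw $P$ in one of two ways.

* **NS prior** [10]. The entries $P_{ab}$, $a\le b$, are independent $U(0,1)$.
* **DD prior** [7]. The diagonal entries are independent $U(\eta_n,1)$. Given these, the entries $P_{ab}$, $a<b$, are independent $U(0,P_{aa}\wedge P_{bb}-\eta_n)$. Here $0\le\eta_n\le\kappa\log(n)/n$ for a fixed $\kappa$.

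In both cases $P_{ab}\sim U(0,u(P_{aa},P_{bb}))$ given the diagonal. For DD, $u(x,y)=x\wedge y-\eta_n$. For NS, $u\equiv1$ and we put $\eta_n=0$. We write $\Pi$ for the prior and $\mathbb Q$ for the resulting joint law of $(K,Z,P,A)$.

Let $z$ be a partition of a nonempty set $V\subset[n]$ into $t$ clusters. Integrating out the weights, as in [9], gives
$$\Pi(K=t+r,\ Z|_V=z)=\frac1{(\mathrm e-1)\,r!}\,\frac{(t+r-1)!}{(|V|+t+r-1)!}\prod_{\sigma\in z}|\sigma|!,\qquad r\ge0 .$$
Hence $\pi(z):=\Pi(Z|_V=z)$ satisfies
$$\tfrac12\omega(z)\le\pi(z)\le2\omega(z),\qquad \omega(z)=\frac{(t-1)!}{(|V|+t-1)!}\prod_{\sigma\in z}|\sigma|! . \tag{1}$$
Under $\mathbb Q$, the variables $K$ and $A$ are independent given the partition. For $V=[n]$ the same formula therefore gives
$$\Pi(K>t\mid Z=z,A)\le 2t/n. \tag{2}$$

### 2.2. Parameter space and a minimax lower bound

Let the true partition $Z_0$ have *communities* $\mathcal C_1,\dots,\mathcal C_k$ of sizes $n_1,\dots,n_k$, where from now on $k=k_0\ge2$. Write $\mathbb P_0$, $\mathbb E_0$ and $f_0$ for the true law, expectation and likelihood.

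Fix $\delta\in(0,1)$. For $\rho\in(0,1]$, let $\Theta_n(k,m,\rho)$ consist of the pairs $(Z_0,P^0)$ with
$$\min_a n_a\ge m,\qquad P^0\in[0,\rho]^{k\times k},\qquad P^0_{aa}\ge P^0_{ab}+\delta\rho\quad(a\ne b).$$
Any number of entries may equal zero or $\rho$. The *planted partition model* is the case $n=km$, $m\ge2$, $P^0_{aa}=\rho p$, $P^0_{ab}=\rho q$, with fixed $0<q<p<1$.

The bound on community sizes does not appear in Theorem 3.5 of [7], but some such bound is needed. Take $P^0=0.6I_3+0.2\mathbf 1\mathbf 1^T$, and compare the partition $\{1,2\},\{3,4\},\{5,\dots,n\}$ with $\{1,3\},\{2,4\},\{5,\dots,n\}$. The two laws differ on four pairs and have a bounded likelihood ratio, so no posterior is consistent under both. That theorem thus cannot hold as stated, and we use no result from [7]. A standard argument (compare [3]) gives the necessary size.

**Proposition 2.1.** *There is $c_1=c_1(p,q)>0$ with the following property. If $m\rho\le c_1\log n$ and $n$ is large, then every possibly randomized estimator equals $Z_0$ with probability at most $1/2$ for some $Z_0$ in the planted partition model.*

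*Proof.* Fix a partition and exchange node 1 with a node outside its community. This produces at least $n/2$ distinct partitions. Each exchange alters at most $4m$ edge probabilities, at a Kullback–Leibler cost of at most $\rho/\{q(1-p)\}$ each. By Fano's inequality the average success probability is at most $(Cm\rho+\log2)/\log(n/2)$, with $C=C(p,q)$. ∎

## 3. Consistency with Many Communities

### 3.1. Identification through expected degrees

Say that a node $i\in\mathcal C_a$ *fits* the parameter $(Z,P)$ if
$$\Big|\sum_{j\in\mathcal C_b}\theta_{ij}-n_bP^0_{ab}\Big|<\delta\rho n_b/3\qquad\text{for every }b .$$
As in [7], identification comes from the fact that a node connects most strongly to its own community. Here it is applied to averages over communities. Put $\tau=\delta\rho/2$.

**Lemma 3.1.** *Two fitting nodes in the same cluster lie in the same true community. Under the DD prior, the cluster $\sigma$ of a fitting node has $P_{\sigma\sigma}\ge\tau$.*

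*Proof.* If $i\in\mathcal C_a$ and $j\in\mathcal C_b$ both fit and share a cluster, with $a\neq b$, then
$$n_a(P^0_{aa}-\delta\rho/3)<\sum_{l\in\mathcal C_a}\theta_{il}\le\sum_{l\in\mathcal C_a}\theta_{jl}<n_a(P^0_{ab}+\delta\rho/3).$$
This contradicts diagonal dominance. Under the DD prior $\theta_{il}\le P_{\sigma\sigma}$ for $i\in\sigma$, so the first inequality gives $P_{\sigma\sigma}\ge2\delta\rho/3$. ∎

### 3.2. Posterior concentration

Define
$$L=\max(1,k/m)\log n .$$

**Theorem 3.2.** *There is a constant $\Lambda=\Lambda(\delta,\kappa)$ with the following property. Let $k,m,\rho$ depend on $n$ in any way such that*
$$m\rho\ge\Lambda L. \tag{3}$$
*Then, under either the NS or the DD prior,*
$$\inf_{(Z_0,P^0)\in\Theta_n(k,m,\rho)}\mathbb E_0\,\Pi(K=k,\ Z=Z_0\mid A)\to1 .$$

Neither prior uses $k$, $m$, $\rho$ or $\delta$. Truncating $K$ at any $K_n\ge k$ only increases the posterior probability above, so truncated priors are covered too. The NS case proves the conjecture of [7] under (3).

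### 3.3. Proof of Theorem 3.2

Here and in the Supplement, $c$ and $C$ are positive constants that depend only on $\delta$ and $\kappa$. We take $\Lambda$ large relative to them, and then $n$ large. All bounds are uniform over the parameter space. Condition (3) gives
$$m\rho\ge\Lambda\log n,\qquad m^2\rho\ge\Lambda k\log n,\qquad \eta_n\le\tau/2,\qquad(1-\eta_n)^{-k}\le2 .$$

We use two standard inequalities. First, let $X$ be a sum of independent Bernoulli variables with mean $\mu$. The Chernoff bound and the inequality $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$ give
$$\Pr(\sqrt X\ge\sqrt\mu+t)\le \mathrm e^{-t^2},\qquad \Pr(\sqrt X\le\sqrt\mu-t)\le \mathrm e^{-t^2}. \tag{4}$$
In applying (4), note that $|\sqrt x-\sqrt\mu|\ge\epsilon\sqrt{s/12}$ whenever $x\wedge\mu\le2s$, $|x-\mu|\ge\epsilon s$ and $\epsilon\le1$.

Second, let the events $E_1,\dots,E_r$ be functions of independent variables, with each variable entering at most two events. Finner's inequality [4] states that
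$$\Pr(E_1\cap\dots\cap E_r)\le\prod_i\Pr(E_i)^{1/2}. \tag{5}$$

Put $\ell=\lfloor m/32\rfloor$. Let $G$ be the set of graphs such that, for all $a,b$, including $a=b$:

* **(G1)** $|e(i,\mathcal C_b)-n_bP^0_{ab}|\le\delta\rho n_b/6$ for all $i\in\mathcal C_a$;
* **(G2)** $|e(S,T)-\ell^2P^0_{ab}|\le\delta\rho\ell^2/6$ for all disjoint $S\subset\mathcal C_a$ and $T\subset\mathcal C_b$ of size $\ell$.

By (4), $\mathbb P_0(G^c)\le2n^2\mathrm e^{-cm\rho}+2n^{2\ell}\mathrm e^{-c\rho\ell^2}\to0$.

Call $D\subset[n]$ *admissible* if, for each $a$, either $\mathcal C_a\subset D$ or $|D\cap\mathcal C_a|\le n_a/8$. Write $V=[n]\setminus D$ and $V_a=V\cap\mathcal C_a$. Let $A_V$ be the subgraph on $V$, and let $G_V$ be the event that $A_V$ is the restriction of some graph in $G$.

The pairs of nodes between $V_a$ and $V_b$ form *block* $(a,b)$. Suppose it has $N^V_{ab}$ pairs and $O^V_{ab}$ edges. Writing $\operatorname{bin}$ for the binomial mass function, define
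$$g^V_{ab}=(N^V_{ab}+1)\operatorname{bin}(O^V_{ab};N^V_{ab},P^0_{ab}),\qquad g_V=\prod_{a\le b}g^V_{ab}.$$
Thus $g_V$ is the true likelihood of $A_V$ divided by its NS marginal likelihood at the true partition.

To account for the DD prior, put $w(x,y)=1/u(x\vee\tau,y\vee\tau)$. This function is nonincreasing in each argument, and $1\le w\le w_*:=w(\tau,\tau)\le 2/\tau\le n$. Let the $\tilde P_{ab}$ be independent $\mathrm{Beta}(O^V_{ab}+1,N^V_{ab}-O^V_{ab}+1)$ variables, and set
$$F_V=\mathbb E\prod_{a<b}w(\tilde P_{aa},\tilde P_{bb}),\qquad h_V=g_V/F_V .$$
The product runs over the communities that meet $V$. Under the NS prior $F_V=1$. If $V=\emptyset$, we set $g_V=F_V=\pi(Z_0|_V)=1$.

The following three lemmas are proved in the Supplement. The first bounds the marginal likelihood at the truth.

**Lemma 3.3.** *On $G$, $f_0(A)\le2h_{[n]}\,\mathbb Q(A\mid Z=Z_0)$.*

The second shows that deleting nodes costs $O(L)$ per node.

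**Lemma 3.4.** *With $\mathbb P_0$-probability tending to one, every admissible $D$ satisfies*
$$\frac{h_{[n]}}{\pi(Z_0)}\le \mathrm e^{C|D|L}\,\frac{h_V}{\pi(Z_0|_V)} .$$

The third controls partitions that only split communities. Let $R_V$ be the event that $Z|_V$ refines $Z_0|_V$ and, under the DD prior, that $P_{\sigma\sigma}\ge\tau$ for every cluster $\sigma$ meeting $V$.

**Lemma 3.5.** *For each admissible $D$ there is a function $Y_V\ge1$ of $A_V$, with $\mathbb E_0Y_V\le2$ and $\mathbb P_0(Y_V>1)\le5/n$, such that*
$$\mathbb E_{\mathbb Q}\big[1_{R_V}1_{G_V}h_V/Y_V\big]\le C\,\pi(Z_0|_V).$$
*For $V=[n]$, the contribution of $\{Z\ne Z_0\}$ to this expectation is $o(\pi(Z_0))$.*

*Proof of Theorem 3.2.* Let $G'\subset G$ be the event on which the conclusion of Lemma 3.4 holds and $Y_V\le n^{2|D|}$ for all admissible $D$. Since $\sum_{D\ne\emptyset}n^{-2|D|}\to0$, Markov's inequality and Lemma 3.5 give $\mathbb P_0(G')\to1$. By Lemma 3.3,
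$$\mathbb E_0\big[1_{G'}\Pi(Z\ne Z_0\mid A)\big]=\sum_{A\in G'}\frac{f_0(A)}{\mathbb Q(A)}\,\mathbb Q(Z\ne Z_0,A)\le2\,\mathbb E_{\mathbb Q}\Big[1_{G'}1_{Z\ne Z_0}\frac{h_{[n]}}{\pi(Z_0)}\Big]. \tag{6}$$

Given $(Z,P)$, let $M$ be the set of nodes that do not fit. Form $D(Z,P)$ by adding to $M$ every community $\mathcal C_a$ with $|M\cap\mathcal C_a|>n_a/8$. This set is admissible and has at most $8|M|$ elements. By Lemma 3.1, $D(Z,P)=D$ implies $R_V$.

For each $i\in M$, some $e(i,\mathcal C_b)$ has conditional mean at distance at least $\delta\rho n_b/6$ from the interval allowed by (G1). By (4) and (5),
$$\mathbb Q\big(\text{(G1) holds for all }i\in M\ \big|\ Z,P\big)\le \mathrm e^{-c|M|m\rho}.$$
This event involves only pairs with an endpoint in $M$. It is therefore conditionally independent of $A_V$.

Split the right side of (6) according to the value $D$ of $D(Z,P)$. On $G'$ we have $h_{[n]}/\pi(Z_0)\le \mathrm e^{C|D|L}h_V/\{Y_V\pi(Z_0|_V)\}$. By Lemma 3.5 and (3), the term for a nonempty $D$ is at most
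$$2\,\mathrm e^{C|D|L-c|D|m\rho}\ \frac{\mathbb E_{\mathbb Q}[1_{R_V}1_{G_V}h_V/Y_V]}{\pi(Z_0|_V)}\le Cn^{-2|D|}.$$
These terms sum to $o(1)$. The term for $D=\emptyset$ is $o(1)$ by the last part of Lemma 3.5. Hence $\mathbb E_0\Pi(Z\neq Z_0\mid A)\to0$. Finally, (2) gives $\Pi(K\ne k\mid Z=Z_0,A)\le2/m\to0$. ∎

## 4. The Resolution Limit

Both terms in $L$ are needed for the two standard priors.

**Theorem 4.1.** *Consider the planted partition model and either prior. There is $c_2=c_2(p,q)\in(0,c_1]$ such that $m\rho\le c_2L$ implies*
$$\limsup_n\mathbb E_0\Pi(Z=Z_0\mid A)\le1/2 .$$
*If in addition $m\rho>c_1\log n$, then $\mathbb E_0\Pi(Z=Z_0\mid A)\to0$.*

*Proof.* By symmetry the expectation is the same for every $Z_0$. If $m\rho\le c_1\log n$, apply Proposition 2.1 to a draw from the posterior.

Otherwise $k>m$, so $k>\sqrt n$. Put $x=m^2\rho$. Then $c_1^2\log^2n\le x\le c_2k\log n$. Treating the cases $x\ge n^{1/4}$ and $x<n^{1/4}$ separately gives
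$$x\le4c_2k\log x \tag{7}$$
for large $n$. Constants in this proof may depend on $p$ and $q$, and we omit the superscript $V=[n]$. By (4), with probability tending to one, $O_{ab}\ge qx/2$ for all $a<b$ and $\sum_aO_{aa}\le kx$. We work on this event.

Under either prior, the conditional density of an off-diagonal entry at $y$ is at most $1/y$. Inserting the factor $1/y$ multiplies the beta integral of block $(a,b)$ by $(N_{ab}+1)/O_{ab}\le C/\rho$. Therefore
$$\frac{\mathbb Q(A\mid Z=Z_0)}{f_0(A)}\le2^k\prod_ag_{aa}^{-1}\prod_{a<b}\frac C{\rho g_{ab}} .$$
The factors on the right are independent under $\mathbb P_0$. The Cauchy–Schwarz inequality gives $\mathbb E_0g_{aa}^{-1/2}\le1$. Applied with the weights $1+(t-qx)^2/x$, it also gives
$$\mathbb E_0(\rho g_{ab})^{-1/2}\le x^{-1/2}\sum_t\operatorname{bin}(t;m^2,\rho q)^{1/2}\le Cx^{-1/4}.$$
By Markov's inequality, $\mathbb Q(A\mid Z=Z_0)\le x^{-k^2/5}f_0(A)$ with probability tending to one.

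Now consider a single cluster, with $N=\binom n2$ pairs and $O$ edges. Since $O/N\ge c\rho\gg\eta_n$, the $\mathrm{Beta}(O+1,N-O+1)$ law gives mass at least $1/2$ to $(\eta_n,1)$. Hence
$$\mathbb Q(A\mid K=1)\ge\frac1{2(N+1)\binom NO}\ge\frac{(\rho q)^O(1-\rho q)^{N-O}}{2n^2}\ge\frac{(q/p)^{kx}}{2n^2}f_0(A).$$
As $\Pi(K=1)\ge1/2$, we obtain
$$\Pi(Z=Z_0\mid A)\le4n^2\exp\{kx\log(p/q)-k^2\log(x)/5\}.$$
By (7), this tends to zero if $40c_2\log(p/q)\le1$. ∎

## 5. A Prior That Attains the Information Limit

The factor $k/m$ in $L$ comes from the prior, and a different prior removes it. Let $\Theta_n^*$ be the set of all $(Z_0,P^0)$, with any number $k\ge2$ of communities, such that
$$\sqrt{n_aP^0_{aa}}-\sqrt{n_aP^0_{ab}}\ge12\sqrt{\log n}\qquad(a\ne b).$$
This set is compact. It contains $\Theta_n(k,m,\rho)$ whenever $\delta^2m\rho\ge576\log n$. It also allows vanishing relative gaps and densities of different orders.

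**Lemma 5.1.** *There is an estimator $\hat Z$ with $\sup_{\Theta_n^*}\mathbb P_0(\hat Z\ne Z_0)=O(n^{-2})$.*

*Proof.* Put $\lambda=\sqrt{\log n}$. Call a nonempty proper subset $S$ of $[n]$ *cohesive* if
$$\sqrt{e(i,S)}\ge\sqrt{e(j,S)}+6\lambda\qquad\text{for all }i\in S,\ j\notin S.$$
Let $\hat Z$ be a partition into the largest possible number of cohesive sets, and let it be arbitrary if there is no such partition.

By (4), except with probability $2n^{-2}$, every $\sqrt{e(i,\mathcal C_a)}$ is within $2\lambda$ of $\sqrt{\mathbb E_0e(i,\mathcal C_a)}$. The absence of loops lowers the latter by at most one. Since $12\lambda-4\lambda-1\ge6\lambda$, all true communities are then cohesive.

Now let $S$ be a nonempty set that is not a true community and that contains a strict majority of at most one community. Let $S_0$ be that community, or $\emptyset$ if there is none. Then
$$d:=|S\triangle S_0|=\sum_a\min(|\mathcal C_a\cap S|,|\mathcal C_a\setminus S|)\ge1 .$$
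Choose $d$ disjoint pairs $(i,j)$, each inside one community, with $i\in S$ and $j\notin S$. Each has $\mathbb E_0e(i,S)\le\mathbb E_0e(j,S)$. By (4) and (5), $S$ is cohesive with probability at most $(2n^{-9})^{d/2}$. There are at most $(k+1)n^d\le n^{2d}$ such sets for each $d$. So none is cohesive, except with probability $O(n^{-2})$.

On these events, every cohesive set is either a true community or contains strict majorities of at least two communities. Hence $Z_0$ is the only partition into $k$ or more cohesive sets. ∎

We turn this estimator into a prior through the maximum-entropy characterization of least favourable distributions. This device is due, for general scoring rules, to Grünwald and Dawid [6].

For a probability measure $\mu$ on $\Theta_n^*$, under which $K$ is the number of communities, put $\Pi_\mu=(1-1/n)\mu+\Pi^{\rm DD}/n$. Let $\mathbb Q_\mu$ be the resulting law of $y=(K,Z)$ and $A$, and define
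$$\Phi(\mu)=\sum_{A}\sum_y\frac{\mathbb Q_\mu(y,A)^2}{\mathbb Q_\mu(A)} .$$
The DD component keeps the denominators away from zero. Thus $\Phi$ is weakly continuous and has a minimizer $\mu^*$. The prior $\Pi^*=\Pi_{\mu^*}$ depends only on $n$ and is carried by diagonally dominant SBMs.

**Theorem 5.2.** *The prior $\Pi^*$ satisfies*
$$\inf_{(Z_0,P^0)\in\Theta^*_n}\mathbb E_0\,\Pi^*(K=k,\ Z=Z_0\mid A)\ge1-O(n^{-1/2}).$$

*Proof.* For a parameter $\vartheta$ with count and partition $y_\vartheta$, define
$$r(\vartheta)=\mathbb E_\vartheta\sum_y\big(\Pi^*(y\mid A)-1_{y=y_\vartheta}\big)^2=1-\mathbb E_\vartheta\Big[2\Pi^*(y_\vartheta\mid A)-\sum_y\Pi^*(y\mid A)^2\Big].$$
The derivative of $\Phi$ at $\mu^*$, along the segment towards the point mass at $\vartheta\in\Theta_n^*$, is $(1-1/n)\{\int r\,d\mu^*-r(\vartheta)\}$. It is nonnegative, so
$$r(\vartheta)\le\int r\,d\mu^*\le2\int r\,d\Pi^* .$$
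The posterior minimizes the $\Pi^*$-average of this quadratic loss among all data-dependent distributions on $y$. Compare it with the point mass at $(|\hat Z|,\hat Z)$, whose loss is 2 when it is wrong and 0 otherwise. Lemma 5.1 gives $\int r\,d\Pi^*\le O(n^{-2})+2/n$. Finally, $\mathbb E_\vartheta[1-\Pi^*(y_\vartheta\mid A)]\le r(\vartheta)^{1/2}$. ∎

Thus $m\rho\gtrsim\log n$ suffices for $\Pi^*$, whatever the value of $k$. By Proposition 2.1 no procedure improves on this order.

## 6. Concluding Remarks

For dense diagonally dominant networks with equal communities, the NS and DD priors are consistent up to the same order of community count, $n^{2/3}/(\log n)^{1/3}$. The best order attainable by any prior is $n/\log n$.

These thresholds are determined only up to constants, and we have not tracked the dependence of $\Lambda$ on $\delta$. The prior $\Pi^*$ is defined by an optimization problem of exponential size and is not meant for computation. Whether an explicit prior, such as the nested prior of [13], has the same uniform guarantee is left open.

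## Supplement: Proofs

### Proof of Lemma 3.3

Take $V=[n]$. Under the NS prior, $f_0(A)=h_{[n]}\mathbb Q(A\mid Z=Z_0)$. The DD marginal likelihood is the NS one multiplied by $\mathbb E\varphi(\tilde P)$, where $\varphi$ is the DD density. It suffices to show that $\mathbb E\varphi(\tilde P)\ge F_{[n]}/2$.

Consider the constraints $\tilde P_{aa}\ge P^0_{aa}-\delta\rho/3$ for all $a$, and $\tilde P_{ab}\le P^0_{ab}+\delta\rho/3$ for all $a<b$. When they all hold, $\tilde P$ lies in the support of $\varphi$ and its diagonal entries exceed $\tau$. Then $\varphi(\tilde P)\ge\prod_{a<b}w(\tilde P_{aa},\tilde P_{bb})$.

Recall that $\Pr(\mathrm{Beta}(O+1,N-O+1)\le x)=\Pr(\mathrm{Bin}(N+1,x)>O)$. By (G1) and (4), each constraint fails with probability at most $\mathrm e^{-cm^2\rho}\le n^{-3k}$. Changing one entry of $\tilde P$ changes the product of the $w$'s by a factor of at most $n^k$. By independence, the failure of any one constraint contributes at most $n^{-2k}F_{[n]}$ to the expectation that defines $F_{[n]}$. There are at most $k^2$ constraints, and $k^2n^{-2k}\le1/2$. ∎

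### Proof of Lemma 3.4

Assume $D\ne\emptyset$ and put $d_a=|D\cap\mathcal C_a|$. By (1), $\pi(Z_0|_V)/\pi(Z_0)\le4(2n)^{2|D|}$. It remains to bound $g_{[n]}/g_V$ and $F_V/F_{[n]}$.

*The ratio $g_{[n]}/g_V$.* Consider a block with $N$ pairs, of which $N'$ lie inside $V$, and with true edge probability $x$. The mass function of the edge count inside $V$ cancels, which leaves
$$\mathbb E_0\frac{g^{[n]}_{ab}}{g^V_{ab}}\le\frac{N+1}{N'+1}\sum_{s}\operatorname{bin}(s;N-N',x)\sum_t\operatorname{bin}(t+s;N,x)\le\frac{N+1}{N'+1}.$$
If neither community is wholly deleted, the logarithm of this bound is at most $C(d_a+d_b)/m$. Otherwise it is at most $2\log n$, and there are at most $k|D|/m$ blocks of this second kind. By independence, $\mathbb E_0[g_{[n]}/g_V]\le \mathrm e^{C|D|L}$. Apply Markov's inequality with an extra factor $n^{2|D|}$ and sum over $D$. With probability tending to one, $g_{[n]}/g_V\le \mathrm e^{C|D|L}$ for all admissible $D$.

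*The ratio $F_V/F_{[n]}$.* Work on $G$. For a community that meets $V$, let $O_a$ and $O_a'$ be its numbers of internal edges before and after deletion. By (G1), its internal degrees lie between $\frac56n_aP^0_{aa}$ and $\frac76n_aP^0_{aa}$. Hence
$$O'_a\ge n_a^2P^0_{aa}/4\ge4k,\qquad (O_a-O_a')/O'_a\le5d_a/n_a .$$

Let $\tilde P_{aa}$ be the beta variable of the full graph. Independently, let $\beta_a\sim\mathrm{Beta}(O'_a+1,O_a-O'_a)$, with $\beta_a=1$ if $O_a=O_a'$. The product rule for beta variables gives
$$\beta_a\tilde P_{aa}\sim\mathrm{Beta}(O'_a+1,N^{[n]}_{aa}-O'_a+1).$$
This law is stochastically smaller than that of the variable used in $F_V$.

Since $\eta_n\le\tau/2$, we have $w(sx,ty)\le(st)^{-2}w(x,y)$ for $s,t\in(0,1]$. As $w$ is nonincreasing and at least one, it follows that
$$\frac{F_V}{F_{[n]}}\le\prod_a\mathbb E\beta_a^{-2k}=\prod_a\prod_{j=O'_a+1}^{O_a}\frac j{j-2k}\le\exp\Big(\sum_a\frac{20kd_a}{n_a}\Big)\le \mathrm e^{20|D|L}.\qquad∎$$

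### Proof of Lemma 3.5

If $V=\emptyset$, take $Y_V=1$. Otherwise let $k'$ be the number of communities that meet $V$. We consider only these, and put $m_a=|V_a|\ge m/2$. We omit the superscript $V$.

A refinement $z$ of $Z_0|_V$ cuts $V_a$ into $j_a$ *pieces*. Choose a largest piece by a fixed rule and call it the *core*. Let $m'_a$ be its size, and put $r_a=m_a-m_a'$. Call $a$ *split* if $j_a\ge2$, and put $s=\sum_a(j_a-1)$.

For $a\ne b$, a *cell* of block $(a,b)$ is the product of a piece of $V_a$ and a piece of $V_b$. The product of the two cores is the *core cell*.

Let $\mathbb Q'$ and $\mathbb E'$ denote probability and expectation under $\mathbb Q$ given $Z|_V=z$ and the diagonal of $P$, at values for which $R_V$ holds. Under $\mathbb Q'$ distinct blocks are independent, and so are distinct cells. The edge count of a cell with $N$ pairs is $\mathrm{Bin}(N,x)$ with $x\sim U(0,u)$, for some $u\ge1/w_*$. It therefore takes each value with probability at most
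$$w_*/(N+1)\le C/(N\rho). \tag{8}$$

**Step 1: the statistic $Y_V$.** For a cell of block $(a,b)$ with $N$ pairs and $X$ edges, put
$$v=\tfrac13\exp\Big\{\tfrac12\Big(\sqrt X-\sqrt{NP^0_{ab}}\Big)^2\Big\}.$$
By (4), $\mathbb E_0v\le1$. Let $\epsilon\in(0,1]$ and $y=\epsilon N\rho$. Using (8), and bounding a unimodal sum by its maximum plus an integral, we get
$$\mathbb E'v^{-\epsilon}\le\frac C{N\rho}\Big(1+\sqrt{N\rho/\epsilon}+1/\epsilon\Big)\le C(y^{-1/2}+y^{-1}).$$
Fix a constant $B\ge1$ such that this is at most $(1+y)^{-1/4}$ for all $y\ge B$. Call the cell *visible* if $N\rho\ge B$.

For a visible cell with $y<B$, compare $\epsilon$ with the exponent $B/(N\rho)\le1$. Jensen's inequality gives $\mathbb E'v^{-\epsilon}\le(1+B)^{-y/(4B)}$. So every visible cell satisfies
$$\mathbb E'v^{-\epsilon}\le(1+\epsilon N\rho)^{-c},\qquad0<\epsilon\le1. \tag{9}$$

Let $v_{ab}$ be the product of $v$ over the visible non-core cells of block $(a,b)$. Put $H_a=0$ if $a$ is not split, and otherwise
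$$H_a=4\log n+\min(2r_a\log n,\ m_a\log j_a).$$
At most $n^{2r}$ partitions of $V_a$ have $r_a=r$, and at most $j^{m_a}$ have $j_a=j$. Hence the sum of $\mathrm e^{-H_a}$ over the nontrivial partitions of $V_a$ is at most $2n^{-3}$.

Let $Y_{ab}$ be the maximum of $v_{ab}\mathrm e^{-H_a-H_b}$ over all partitions of $V_a$ and $V_b$, and let $Y_V=\prod_{a<b}Y_{ab}$. The pair of trivial partitions contributes the value 1. The other terms have total $\mathbb E_0$-mean at most $5n^{-3}$. Since the $Y_{ab}$ are independent under $\mathbb P_0$, the stated properties of $Y_V$ follow. Moreover, for every $z$ and every $\epsilon\in(0,1]$,
$$1/Y_{ab}\le Y_{ab}^{-\epsilon}\le \mathrm e^{\epsilon(H_a+H_b)}v_{ab}^{-\epsilon}. \tag{10}$$

**Step 2: blocks that are mostly visible.** Let $a\ne b$, with at least one of them split. Call the block *resolved* if visible cells cover at least $9/16$ of its pairs. Put
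$$N=m_am_b,\qquad N'=m'_am'_b,\qquad W=N-N',\qquad\Gamma=\Gamma_{ab}=\frac{\rho W}{H_a+H_b}.$$
We have $W\ge m(r_a+r_b)/4$ and $H_a\le6r_a\log n$, so $\Gamma\ge\Lambda/24$. We claim that a resolved block satisfies
$$\mathbb E'[g_{ab}/Y_{ab}]\le w_*\Gamma^{-c}. \tag{11}$$

The visible non-core cells cover at least $W/16$ pairs. This is immediate if $N'\le N/2$. Otherwise each core holds more than half of its community. Every cell with a core as one side is then visible, and the non-core cells of this kind cover $m'_ar_b+r_am'_b\ge W/2$ pairs.

Each non-core cell has at most $N_*=\min(N',W)$ pairs. Choose $\epsilon=\min\{1,\sqrt\Gamma/(\rho N_*)\}$. By (9) and the concavity of $\log(1+y)$ on $[0,\sqrt\Gamma]$,
$$\log\mathbb E'\big[\mathrm e^{\epsilon(H_a+H_b)}v_{ab}^{-\epsilon}\big]\le\frac{\epsilon\rho W}\Gamma-c\,\epsilon\rho W\,\frac{\log(1+\sqrt\Gamma)}{\sqrt\Gamma}\le-c'\,\frac{\epsilon\rho W}{\sqrt\Gamma}\log\Gamma$$
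for a constant $c'>0$. Furthermore,
$$\frac{\epsilon\rho W}{\sqrt\Gamma}=\min\Big\{\sqrt\Gamma(H_a+H_b),\frac W{N_*}\Big\}\ge\min\Big\{4\log n,\frac N{2N'}\Big\}\ge\frac12\log\frac{\mathrm eN}{N'} .$$
Apply (8) to the core cell. Given the other cells, the conditional mean of $g_{ab}$ is at most $w_*(N+1)/(N'+1)\le w_*N/N'$. Together with (10), this yields
$$\mathbb E'[g_{ab}/Y_{ab}]\le w_*\,\frac N{N'}\Big(\frac{\mathrm eN}{N'}\Big)^{-(c'/2)\log\Gamma},$$
which proves (11) for large $\Lambda$.

**Step 3: communities cut into small pieces.** Call a piece $\sigma$ *small* if $|\sigma|^2\rho<B$. Call $a$ *shattered* if small pieces hold more than a quarter of $V_a$. A shattered community is split. We claim that two shattered communities $a\ne b$ satisfy
$$\mathbb Q'\big(\text{(G2) holds for all sets inside }V_a\cup V_b\big)\le \mathrm e^{-cm^2\rho}. \tag{12}$$

In proving (12) we use only nodes in small pieces. Each of the two communities has more than $m/8$ of them. Put $x_i=u(P_{\sigma\sigma},P_{\sigma\sigma})$ for $i\in\sigma$. For nodes in different pieces, $\theta_{ij}\sim U(0,x_i\wedge x_j)$.

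Suppose that $S$ and $T$ have size $\ell$, that they meet no common piece, and that $x_i\wedge x_j\le4\rho$ on $S\times T$. Then $e(S,T)$ has mean $\frac12\sum_{S\times T}x_i\wedge x_j\le2\rho\ell^2$. It is a sum of independent variables $X_t\sim\mathrm{Bin}(N_t,q_t)$, where $q_t$ is random and $N_tq_t\le4B$. For $|\lambda|\le1$,
$$\mathbb E'\mathrm e^{\lambda X_t}\le\mathbb E'\exp\{N_tq_t(\mathrm e^\lambda-1)\}\le\exp\{(\lambda+C\lambda^2)\mathbb E'X_t\}.$$
So $e(S,T)$ deviates from its mean by $\delta\rho\ell^2/3$ or more with probability at most $2\mathrm e^{-c\rho\ell^2}$.

Let $\xi_a$ and $\xi_b$ be medians of the $x_i$ in the two communities, labelled so that $\xi_a\le\xi_b$. Take $T\subset V_b$ of size $\ell$ with $x_j\ge\xi_b$ on $T$. There are two cases.

* If $\xi_a>4\rho$, take $S\subset V_a$ of size $\ell$ with $x_i\ge\xi_a$ on $S$. Then $e(S,T)$ stochastically dominates the count obtained by setting every $x_i$ equal to $4\rho$, which has mean $2\rho\ell^2$. But (G2) requires $e(S,T)\le\rho\ell^2$.
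* If $\xi_a\le4\rho$, take $S\subset V_a$ of size $\ell$ with $x_i\le\xi_a$ on $S$, filling it one piece at a time. The pieces that meet $S$ hold at most $\ell+\sqrt{B/\rho}\le2\ell$ nodes. So there is a set $S'\subset V_a$ of size $\ell$ in other small pieces. Now $\mathbb E'e(S,S')\le\frac\ell2\sum_Sx_i=\mathbb E'e(S,T)$. But (G2) requires $e(S,S')-e(S,T)\ge2\delta\rho\ell^2/3$.

In either case the deviation bound proves (12).

**Step 4: the other off-diagonal blocks.** Group the shattered communities into disjoint couples, leaving at most one of them, $a_*$, unmatched. Let $\mathcal P$ be the set of matched communities.

At most $k|\mathcal P|$ blocks involve a member of $\mathcal P$, diagonal blocks included. Each has $g_{ab}/Y_{ab}\le n^2$. On $G_V$, the event in (12) holds for every couple. These events are independent, depend only on the blocks just counted, and have joint probability at most $n^{-3k|\mathcal P|}$. Taken together with these events, the blocks involving $\mathcal P$ therefore contribute a factor of at most $1/n$ each.

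Consider next an off-diagonal block that has a split member, does not involve $\mathcal P$, and is not resolved. A cell with no small side is visible, so one member must be shattered. That member is $a_*$. The other member $b$ has $j_b>m\rho/(8B)$. Otherwise the pieces of $V_b$ with fewer than $B/\rho$ nodes would hold at most $m/8\le m_b/4$ nodes, and the block would be resolved. Hence
$$g_{a_*b}/Y_{a_*b}\le n^2\le \mathrm e^{j_b-1}/n .$$
Each $b$ occurs in at most one such block, so the factors $\mathrm e^{j_b-1}$ multiply to at most $\mathrm e^s$.

**Step 5: diagonal blocks and unsplit communities.** For a split community $a$ we claim that
$$\mathbb E_{\mathbb Q}[g_{aa}\mid Z|_V=z]\le4j_a^2. \tag{13}$$
Here the diagonal of $P$ is integrated as well.

Write $P_{\sigma\sigma'}=u(P_{\sigma\sigma},P_{\sigma'\sigma'})U_{\sigma\sigma'}$ and $A_{ij}=1\{U_{ij}\le\theta_{ij}\}$ with independent uniform variables. Condition on all the diagonal entries and uniform variables, except the diagonal entry $x$ of the core and the $U_{ij}$ of the $N'=\binom{m'_a}2$ pairs inside the core. The number $\chi(x)$ of edges in $V_a$ that are not inside the core is then a nondecreasing step function of $x$.

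For each integer $t$, the function $x\mapsto\Pr\{\mathrm{Bin}(N'+1,x)>t-\chi(x)\}$ is nondecreasing with values in $[0,1]$. Its derivative is $(N'+1)\operatorname{bin}(t-\chi(x);N',x)$ at all but finitely many points. Integrating over $x\sim U(\eta_n,1)$ shows that $O_{aa}=t$ has probability at most $2/(N'+1)$. The left side of (13) is therefore at most
$$2(N_{aa}+1)/(N'+1)\le4(m_a/m'_a)^2\le4j_a^2 .$$

Let $V_0$ be the union of the unsplit $V_a$. On $R_{V_0}$, the prior density of the corresponding submatrix of $P$ is at most $(1-\eta_n)^{-k}\prod_{a<b}w(P_{aa},P_{bb})$. By the definition of $F_{V_0}$, this gives $h_{V_0}\,\mathbb Q(R_{V_0},A_{V_0}\mid Z|_V=z)\le2f_0(A_{V_0})$. Summing over $A_{V_0}$,
$$\mathbb E_{\mathbb Q}[1_{R_{V_0}}h_{V_0}\mid Z|_V=z]\le2 . \tag{14}$$

Let $\nu$ be the number of off-diagonal blocks with a split member. On $G_V$, (G1) gives $O_{aa}\le\frac23m_a^2\rho$, so $\mathbb E\tilde P_{aa}\le2\rho$. Thus $\tilde P_{aa}\le4\rho$ with probability at least $1/2$, and in that case $w(\tilde P_{aa},\cdot)\ge cw_*$. Imposing this event for every split $a$ gives
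$$F_V\ge2^{-s}(cw_*)^\nu F_{V_0}\qquad\text{on }G_V. \tag{15}$$

**Step 6: the bound for one refinement.** First apply (15). Then condition on the diagonal of $P$ and apply Steps 2 and 4, whose bounds do not depend on that diagonal. The factors that remain are $1_{R_{V_0}}h_{V_0}$ and the $g_{aa}$ for split $a\notin\mathcal P$. They are independent given $z$, so (13) and (14) apply. The powers of $w_*$ from (11) are cancelled by those in (15), and we obtain
$$\mathbb E_{\mathbb Q}\big[1_{R_V}1_{G_V}h_V/Y_V\ \big|\ Z|_V=z\big]\le2C^s\prod\gamma_{ab}. \tag{16}$$
The product runs over the $\nu$ blocks with a split member, and $\gamma_{ab}=C\max(\Gamma_{ab}^{-c},1/n)$.

For large $n$, each $\gamma_{ab}$ is at most $\gamma:=C\Lambda^{-c}$, which can be made as small as we wish. If $s\ge1$ then $\nu\ge k'-1$, so (16) is at most $2C^s\gamma^{k'-1}$. If $s=0$, it is at most 2.

**Step 7: summing over refinements.** The sum of $\prod_\sigma|\sigma|!/m_a!$ over the partitions of $V_a$ into $j$ pieces is
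$$\frac1{j!}\binom{m_a-1}{j-1}\le\frac{m_a^{j-1}}{(j-1)!^2}, \tag{17}$$
where the binomial coefficient counts the ordered lists of piece sizes.

Let $\zeta\sim\mathrm{Gamma}(k',1)$, so that $\mathbb E\zeta^s=(k'+s-1)!/(k'-1)!$. We use (1), (17), and the inequalities $\sum_ty^t/t!^2\le \mathrm e^{2\sqrt y}$ and $2\sqrt{xy}\le2x+y/2$. For every $x\geq1$ they give
$$\sum_zx^{s}\frac{\pi(z)}{\pi(Z_0|_V)}\le4\,\mathbb E\prod_a\sum_{t\ge0}\frac{(x\zeta m_a/|V|)^t}{t!^2}\le4\,\mathrm e^{2xk'}\,\mathbb E\mathrm e^{\zeta/2}=4(2\mathrm e^{2x})^{k'} . \tag{18}$$
By (16) and (18), the expectation in the lemma is at most $(2+C^{k'}\gamma^{k'-1})\pi(Z_0|_V)$. This proves the first assertion once $\gamma\le1/C$.

Finally let $V=[n]$, so that $k'=k\ge2$, and put $J=\log\log n$. The refinements with $s\ge1$ are covered by three classes.

* *$s>J$.* Here $C^s\le2^{-J}(2C)^s$. By (18), this class contributes at most $2^{-J}C^k\gamma^{k-1}\pi(Z_0)$.
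* *Some split $a$ has $r_a<m_a/J$.* At most $j(m_a/J)^{j-1}/(j-1)!$ ordered lists of $j$ piece sizes have this property. The bound (17) for that community thus gains a factor $1/J$. Summing over $a$, this class contributes at most $kJ^{-1}C^k\gamma^{k-1}\pi(Z_0)$.
* *All other refinements.* Every split $a$ has $j_a\le J+1$ and $r_a\ge m_a/J$, so $H_a\le2J\log(J+1)\,r_a$. Hence $\Gamma_{ab}\ge m\rho/\{8J\log(J+1)\}\to\infty$, and every $\gamma_{ab}$ is $o(1)$. This class contributes at most $o(1)C^k\gamma^{k-2}\pi(Z_0)$.

For small enough $\gamma$, each contribution is $o(\pi(Z_0))$ uniformly in $k\ge2$. ∎
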